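# A Counting Proof of Structure Recovery in Anchored Discrete Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Halpern, Horng and Sontag that a structure learner which is consistent for fully observed data remains consistent on latent moments recovered from anchors. The proof treats the learner as a black box and uses only Chebyshev's inequality and Stirling's formula. We also determine the scope of the theorem. Read with no regularity conditions it is false, even for the BIC score. We show that each condition we impose is needed, and that all of them can be removed if the learner is given a smaller, simulated sample.

## 1 Introduction

In medicine and the social sciences, the variables whose dependencies we want to learn are often seen only through noisy indicators. Halpern, Horng and Sontag (2015), henceforth HHS, assume that each binary latent variable has one such indicator, called an *anchor*. They recover low-order moments of the latent variables from the anchors and pass them to a Bayesian network structure learner. Their Theorem 1 asserts that if the learner is consistent for fully observed data, then this procedure recovers the latent graph up to Markov equivalence.

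Two things have to be shown. The first is that the recovered moments, which are defined by constrained optimization, are accurate. HHS obtain this from the consistency theorem of Chaganty and Liang (2014). The second is that the learner succeeds on inputs that did not come from fully observed data. HHS treat this step as immediate, but convergence of the moments does not imply it. Related work handles it by analyzing a particular test or score (Saeed et al., 2019; Zhang et al., 2026).

We avoid both the asymptotic theory of minimizers and the analysis of the learner. With high probability the optimization problem is solved exactly by a matrix inverse. Moreover, all count tables near the expected table are about equally likely, so a consistent learner can fail on only a vanishing *fraction* of them. The matrix inverse cannot concentrate probability on so small a set.

> **Algorithm 1.** Structure learning from $N$ samples of the anchors.
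> 1. Recover the latent marginals of order at most $K$ (Section 3).
> 2. Express them as counts out of $N$, rounded to integers (Section 2).
> 3. Return the graph that the learner outputs on these counts (Section 4).

**Contributions:**

- We prove the theorem for every learner and every divergence, for positive latent distributions and noise rates that are known or independently estimated at the usual rate (Theorem 1).
- We show that the statement of HHS, which lists no such conditions, fails without them (Proposition 1).
- We cover the remaining cases by changing how the moments are handed to the learner (Theorem 2).

**Road map:**

- Section 2 defines the task.
- Sections 3 and 4 contain the entire proof of Theorem 1, which does not use the appendices.
- Section 5 treats the cases in which its conditions fail.

## 2 The anchored structure learning task

**Notation:** The latent vector $Y\in\{0,1\}^m$ has distribution $p$, a Bayesian network with graph $G$. For a vector $x$ indexed by $\{0,1\}^m$ and a set $Z\subseteq\{1,\dots,m\}$, the marginal $x_Z$ is obtained by summing out the variables not in $Z$. Norms are $\ell_1$ norms. The model is fixed as $N\to\infty$, and consistency means convergence in probability.

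**Anchors:** Each $Y_i$ has an observed binary child $A_i$ that depends on $Y_i$ and has no other parent. Its noise matrix $R_i(a,y)=P(A_i=a\mid Y_i=y)$ is therefore column-stochastic with distinct columns. Put $R_Z=\bigotimes_{i\in Z}R_i$ and $R=R_{\{1,\dots,m\}}$. The anchors have distribution $r=Rp$, and $\hat r$ is their empirical distribution in $N$ independent samples. We are given column-stochastic estimates $\hat R_i$, from which we form $\hat R_Z$ and $\hat R$ in the same way.

**Counts:** A *table* is an integer vector $t$ indexed by $\{0,1\}^m$ whose entries sum to $N$. Its *counts* are $c_Z=t_Z(1,\dots,1)$. By inclusion–exclusion,

$$t(y)=\sum_{Z\supseteq\{i:\,y_i=1\}}(-1)^{|Z|-\|y\|}\,c_Z. \tag{1}$$

Thus every family of integer counts with $c_\emptyset=N$ comes from exactly one table. Likewise, the counts with $|Z|\le K$ carry the same information as the marginals of order at most $K$.

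**Definition 1.** A *learner* is any map, possibly randomized, from integer counts $(c_Z)_{|Z|\le K}$ to directed acyclic graphs. It *errs* if its output is not Markov equivalent to $G$. It is *consistent for fully observed data* if its error probability $\eta_N$, on the counts of $N$ independent draws from $p$, tends to zero.

Assumptions such as faithfulness enter only through this definition. The definition says nothing about fractional counts, so to run a learner on recovered marginals $\hat\mu_Z$ we give it the integers nearest to $N\hat\mu_Z(1,\dots,1)$. For BIC and for thresholded independence tests the rounding can be skipped (Appendix A).

## 3 Recovering the latent moments

### 3.1 Previous work – divergence minimization

Following Chaganty and Liang (2014), HHS recover each marginal with $|Z|\le K$ by solving

$$\hat\mu_Z\in\operatorname*{argmin}_{\mu\in\Delta}\;D(\hat r_Z,\hat R_Z\mu), \tag{2}$$

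where $\Delta$ is the probability simplex and $D$ is a Bregman divergence. Until Section 5 we use only that $D\ge0$, with equality exactly when its arguments agree.

### 3.2 Solving the problem exactly

The classical correction for misclassification is to invert the noise matrix (Selén, 1986; Pearl, 2010). A $2\times2$ stochastic matrix with distinct columns is invertible, and a Kronecker product is inverted factor by factor. So $R$ is invertible, as is every $\hat R$ close to it. Let $v=\hat R^{-1}\hat r$. Then

$$v-p=\hat R^{-1}\big((\hat r-r)+(R-\hat R)p\big). \tag{3}$$

**Lemma 1.** *If $\hat R$ is invertible and $v\ge0$, then $\hat\mu_Z=v_Z$ for every $Z$.*

*Proof.* The columns of each $\hat R_i$ sum to one, so marginalizing $\hat Rv=\hat r$ gives $\hat R_Zv_Z=\hat r_Z$. Summing once more shows that $v_Z\in\Delta$. Hence $v_Z$ makes the objective in (2) zero. No other point does, because $\hat R_Z$ is invertible. ∎

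## 4 Structure learning

### 4.1 Nearby tables are about equally likely

**Background:** Our argument is an elementary instance of contiguity (Le Cam, 1960): events that are negligible under one sequence of distributions stay negligible under another. It rests on a crude form of the classical multinomial local limit theorem (see Ouimet, 2021, for sharp forms). Let $d=2^m-1$.

**Lemma 2.** *Fix $C>0$ and a positive distribution $q$ on $\{0,1\}^m$. There are $a,b>0$ such that, for large $N$, every table $t$ with $\|t-Nq\|\le C\sqrt N$ has probability between $aN^{-d/2}$ and $bN^{-d/2}$ of being the table of $N$ independent draws from $q$.*

*Proof.* Each entry of $t$ is of order $N$. Stirling's formula $k!\asymp\sqrt k\,(k/e)^k$ therefore gives, uniformly in $t$,

$$N!\prod_y\frac{q(y)^{t(y)}}{t(y)!}\;\asymp\;N^{-d/2}\,e^{-N\,\mathrm{KL}(t/N\,\|\,q)}.$$

The exponent is bounded, since $\log x\le x-1$ yields

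$$0\le N\,\mathrm{KL}(t/N\,\|\,q)\le\sum_y\frac{(t(y)-Nq(y))^2}{Nq(y)}\le\frac{C^2}{\min q}.\qquad∎$$

### 4.2 Putting the two steps together

**Theorem 1.** *Suppose that $p$ is positive, and that the noise rates are known or, more generally, that $\hat R$ is independent of the sample and $\|\hat R-R\|=O_P(N^{-1/2})$. Then every learner that is consistent for fully observed data, when run on the moments recovered by (2), returns a graph Markov equivalent to $G$ with probability tending to one.*

*Proof.* Let $U=N\hat r$ be the table of the anchors. Let $T$ be the table obtained by rounding the counts of $Nv$, of all orders. By (1), $\|T-Nv\|\le4^m$.

Chebyshev's inequality gives $\|\hat r-r\|=O_P(N^{-1/2})$, and then (3) gives $\|v-p\|=O_P(N^{-1/2})$. Fix $\varepsilon>0$. Since $p>0$, there is a $C$ such that, for large $N$, the following event $E$ has probability at least $1-\varepsilon$:

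$$\hat R\text{ is invertible},\qquad v\ge0,\qquad\|U-Nr\|\le C\sqrt N,\qquad T\in B,$$

where $B$ is the set of tables within $C\sqrt N$ of $Np$. On $E$, Lemma 1 shows that the learner receives exactly the low-order counts of $T$. Write $e_N(t)$ for its error probability on the low-order counts of a table $t$.

*The learner fails on few tables.* By the lower bound of Lemma 2 with $q=p$,

$$aN^{-d/2}\sum_{t\in B}e_N(t)\le\eta_N. \tag{4}$$

*No table is recovered too often.* Condition on $\hat R$, which leaves the distribution of $U$ unchanged. A column-stochastic matrix does not increase norms, so $T=t$ implies

$$\|U-\hat Rt\|=\|\hat R(Nv-t)\|\le4^m.$$

This leaves at most $M$ possible values of $U$, where $M$ depends only on $m$. Also $r=Rp$ is positive, because $R$ is nonnegative and has no zero row. By the upper bound of Lemma 2 with $q=r$,

$$P(E,\;T=t)\le MbN^{-d/2}. \tag{5}$$

Combining (4) and (5),

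$$P(\text{error})\le\varepsilon+\sum_{t\in B}e_N(t)\,P(E,\;T=t)\le\varepsilon+\frac{Mb}{a}\,\eta_N.$$

Let $N\to\infty$ and then $\varepsilon\to0$. ∎

The full tables $U$ and $T$ appear only in the analysis; the algorithm still uses only moments of order at most $K$.

The same proof covers the robust estimator of HHS (their Eq. 4), which minimizes a sum of divergences over the marginal polytope or a relaxation of it. When $v\ge0$, the family $(v_Z)$ lies in the marginal polytope and makes every term zero, so Lemma 1 still applies.

## 5 Zero probabilities and general noise estimates

HHS do not assume that $p$ is positive, and they ask only that the noise rates be estimated consistently. In that generality, feeding the moments directly to the learner does not work.

**Proposition 1.** *Theorem 1 becomes false if any one of the following changes is made:*

1. *$p$ may have a zero entry;*
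2. *the rate $O_P(N^{-1/2})$ is weakened to consistency;*
3. *$\hat R$ may depend on the sample.*

*In the first two cases the learner can be taken to be BIC, with or without rounding.*

The examples are in Appendix B. That BIC can lose consistency on statistics not drawn from complete data is known in other settings (Balov, 2013; Zhang et al., 2026).

The remedy is to claim fewer than $N$ samples. The closest work is that of Zhang et al. (2026), who run greedy equivalence search on expected or resampled counts from a fitted latent distribution, and relate the total count to the accuracy of the fit. We take the resampling idea from them. A standard coupling makes it work for every learner.

As in HHS, let $K$ exceed the maximum in-degree of $G$. Choose a graph of in-degree less than $K$ that minimizes $\sum_iH(Y_i\mid Y_{\mathrm{Pa}(i)})$, computing each term from the recovered marginal on $\{i\}\cup\mathrm{Pa}(i)$. Let $\hat q$ be the network on this graph with the recovered conditional probabilities, chosen arbitrarily where undefined. The graph may have surplus edges, and finding it costs as much as a score-based search. Put $\delta_N=\max_{|Z|\le K}\|\hat\mu_Z-p_Z\|$.

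**Theorem 2.** *Allow $p$ to have zeros, let $\hat R$ be any consistent estimator, and let $D$ be the Bregman divergence of any continuous, strictly convex function on the simplex. Then $\delta_N\to0$ in probability. If $n=n(N)\to\infty$ and $n\delta_N\to0$ in probability, then every learner that is consistent for fully observed data remains consistent when run on $n$ independent draws from $\hat q$.*

Every sufficiently slowly growing $n$ qualifies. For known noise rates and either KL divergence or squared Euclidean distance, it suffices that $n\to\infty$ and $n=o(\sqrt N)$. The proofs are in Appendix C.

## 6 Conclusion

Structure recovery from anchors can be proved by counting. A consistent learner fails on a vanishing fraction of the plausible tables, and moment recovery sends only boundedly many anchor tables to each of them. The argument needs no property of the divergence beyond where it vanishes, and no property of the learner beyond its consistency.

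## A BIC and independence tests need no rounding

This appendix adapts the usual consistency argument for these two learners. For a distribution $q$ and a graph $G'$, let $q^{G'}=\prod_iq(y_i\mid y_{\mathrm{Pa}(i)})$. It minimizes $\mathrm{KL}(q\,\|\,\cdot)$ among distributions that factorize over $G'$, and

$$\sum_iH_q(Y_i\mid Y_{\mathrm{Pa}(i)})=H(q)+\mathrm{KL}(q\,\|\,q^{G'}). \tag{6}$$

Up to a term that does not depend on $G'$, the BIC score of HHS computed from $q$ is therefore

$$-N\,\mathrm{KL}(q\,\|\,q^{G'})-\dim(G')\log N,\qquad\text{where }\dim(G')=\sum_i2^{|\mathrm{Pa}(i)|}. \tag{7}$$

Suppose that $p$ is faithful to $G$, and that $q$ is a random distribution with $N\,\mathrm{KL}(q\|p)=O_P(1)$. By the bound $\mathrm{KL}\le\chi^2$ used in Lemma 2, this holds in two cases:

- $q$ is the empirical distribution of fully observed data, for any $p$.
- $q=v$, where $p>0$ and $\|\hat R-R\|=O_P(N^{-1/2})$. Here $\hat R$ may depend on the sample. By Lemma 1, the recovered moments are the marginals of $q$ with probability tending to one.

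**BIC:** If $p$ factorizes over $G'$, then $N\,\mathrm{KL}(q\|q^{G'})\le N\,\mathrm{KL}(q\|p)=O_P(1)$. Otherwise $\mathrm{KL}(q\|q^{G'})$ has a positive limit, by (6) and continuity of entropy. So, among any candidates that include $G$, with probability tending to one BIC selects a graph $G'$ of least dimension over which $p$ factorizes.

By faithfulness, every d-separation of $G'$ holds in $G$. Chickering (2002, Theorem 4) shows that any such $G'$ is reached from $G$ by edge additions and reversals of covered edges. These reversals preserve the equivalence class and the dimension, while additions increase the dimension. Hence $G'$ is Markov equivalent to $G$.

**Independence tests:** Accept $Y_i\perp Y_j\mid Y_S$ when $I_q(Y_i;Y_j\mid Y_S)\le\tau_N$, where $\tau_N\to0$ and $N\tau_N\to\infty$. This mutual information is the least KL divergence from $q$ to a distribution with that independence. If $p$ has the independence, it is at most $\mathrm{KL}(q\|p)=O_P(1/N)$. Otherwise it has a positive limit. So all the tests are correct with probability tending to one.

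## B Proof of Proposition 1

In each example, $A_i$ is $Y_i$ flipped with probability $1/4$, and $p$ is faithful to $G$. In the first two, $m=K=3$ and BIC searches over all graphs, so it is consistent for fully observed data by Appendix A. By Lemma 1 and (7), when $v\ge0$ and $\mathrm{KL}(v\|v^G)\ge cN^{-1/2}$ for a constant $c>0$, a complete graph outscores every graph equivalent to $G$ for large $N$. Rounding moves $v$ by $O(1/N)$, which does not affect the bounds below.

**1. A zero entry.** Let $(Y_1,Y_2)$ be uniform on $\{00,10,11\}$ and let $Y_3$ be an independent fair bit, so that $G$ has the single edge $Y_1\to Y_2$. Take $\hat R=R$.

Since $r>0$ and $R$ is invertible, $\sqrt N(v-p)$ tends to a Gaussian that is nondegenerate on the hyperplane of vectors summing to zero. So, with probability bounded away from zero,

$$\sqrt N\,v(010)\in[1,2],\qquad\sqrt N\,v(011)\in[5,6],$$

the other entries of $v$ are positive, and $v(Y_3=0)\ge0.4$. Under $v$, the event $(Y_1,Y_2)=(0,1)$ then has mass at least $6N^{-1/2}$, and given this event $Y_3=0$ has probability at most $2/7$. The contribution of this event alone gives

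$$\mathrm{KL}(v\|v^G)=I_v(Y_3;Y_1,Y_2)\ge cN^{-1/2}.$$

**2. Slow noise estimates.** Let $G$ be $Y_1\to Y_2\to Y_3$, where $Y_1$ is a fair bit and each later variable is its parent flipped with probability $1/4$. Estimate the flip probability of $A_2$ by $1/4+N^{-1/4}$, and the others exactly. Then $v\to p>0$.

Put $\sigma_i=2Y_i-1$. The polynomial

$$F(q)=\mathrm{Cov}_q(\sigma_1,\sigma_3)\,\mathrm{Var}_q(\sigma_2)-\mathrm{Cov}_q(\sigma_1,\sigma_2)\,\mathrm{Cov}_q(\sigma_2,\sigma_3)$$

vanishes whenever $q$ factorizes over $G$, since conditional expectations given a binary variable are affine in it. Up to $O_P(N^{-1/2})$, under $v$ the $\sigma_i$ have mean zero and

$$E\sigma_1\sigma_3=\tfrac14,\qquad E\sigma_1\sigma_2=E\sigma_2\sigma_3=\tfrac\lambda2,\qquad\lambda=(1-4N^{-1/4})^{-1}.$$

Thus $F(v)=(1-\lambda^2)/4+O_P(N^{-1/2})$, and $|F(v)|\ge N^{-1/4}$ with probability tending to one. Since $F$ is Lipschitz on the simplex and $F(v^G)=0$, Pinsker's inequality gives $\mathrm{KL}(v\|v^G)\ge cN^{-1/2}$.

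**3. Dependent noise estimates.** Let $Y_1,Y_2$ be independent fair bits. Modify BIC so that it returns an edge whenever $c_{\{1\}}$ is a multiple of $\lceil\log N\rceil$. For fully observed data this event has vanishing probability, by Chebyshev's inequality and Lemma 2 with $m=1$. The modified learner is therefore still consistent.

Let $\hat\alpha$ be the estimate of $P(A_1=1\mid Y_1=0)$, and take all other rates to be exact. With probability tending to one, the recovered count is

$$N\,\frac{\hat r(A_1=1)-\hat\alpha}{3/4-\hat\alpha},$$

and its derivative in $\hat\alpha$ has magnitude of order $N$ near $\hat\alpha=1/4$. So some sample-dependent $\hat\alpha=1/4+O(\log N/N)$ makes this count a multiple of $\lceil\log N\rceil$, and the learner errs. ∎

## C Proof of Theorem 2

**The moments converge.** Let $\phi$ generate $D$, and put $g(s)=\phi(z+s(x-z))$, so that $D(x,z)=g(1)-g(0)-g'(0^+)$. Convexity gives $g(0)-g(-1)\le g'(0^+)\le2\big(g(\tfrac12)-g(0)\big)$. Hence

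$$\phi(x)+\phi(z)-2\phi\!\left(\tfrac{x+z}2\right)\;\le\;D(x,z)\;\le\;\phi(x)-2\phi(z)+\phi(2z-x),$$

where the upper bound requires $2z-x\ge0$.

Take $x=\hat r_Z$ and $z=\hat R_Zp_Z$. Both tend to $r_Z$, and $x$ vanishes wherever $r_Z$ does, so $2z-x\ge0$ with probability tending to one. The upper bound gives $D(x,z)\to0$, and minimality in (2) then gives $D(\hat r_Z,\hat R_Z\hat\mu_Z)\to0$.

The lower bound is continuous on a compact set and vanishes only when its two arguments agree. Therefore $\hat R_Z\hat\mu_Z\to r_Z$. Multiplying by $\hat R_Z^{-1}$ gives $\hat\mu_Z\to p_Z$, so $\delta_N\to0$.

If $\hat R=R$ and $D$ is KL divergence or squared Euclidean distance, then $D(\hat r_Z,R_Z\hat\mu_Z)\le D(\hat r_Z,r_Z)=O_P(1/N)$. Both divergences dominate a constant multiple of the squared norm, so $\delta_N=O_P(N^{-1/2})$.

**The fitted network converges.** By (6), the graphs minimizing $\sum_iH_p(Y_i\mid Y_{\mathrm{Pa}(i)})$ are exactly those over which $p$ factorizes, and $G$ is one of them. There are finitely many graphs and conditional entropy is continuous. So, with probability tending to one, $p$ factorizes over the graph of $\hat q$. On that event, exchanging the conditional distributions one at a time in topological order gives

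$$\|\hat q-p\|\le\sum_i\sum_wp(Y_{\mathrm{Pa}(i)}=w)\,\big\|\hat q(Y_i\mid w)-p(Y_i\mid w)\big\|\le2m\delta_N.$$

For the last inequality, replace the weights $p(Y_{\mathrm{Pa}(i)}=w)$ multiplying $\hat q(Y_i\mid w)$ by the corresponding marginal of $\hat\mu_{\{i\}\cup\mathrm{Pa}(i)}$. This costs at most $\delta_N$ for each $i$, and what remains is $\|\hat\mu_{\{i\}\cup\mathrm{Pa}(i)}-p_{\{i\}\cup\mathrm{Pa}(i)}\|\le\delta_N$.

**The learner sees fully observed data.** Given $\hat q$, a draw from $\hat q$ can be coupled with a draw from $p$ so that they differ with probability $\|\hat q-p\|/2$. Couple the $n$ draws independently in this way. The learner then errs with probability at most

$$\eta_n+\mathbb E\min(1,\,nm\delta_N)+o(1),$$

which tends to zero. ∎
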